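\documentclass[reqno,oneside]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\PM}{\mathcal{M}_1(\Theta)}
\newcommand{\ns}[1]{{}^{*}#1}
\newcommand{\est}{\overline{\mathsf{st}}}
\newcommand{\dee}{\,\mathrm{d}}

\title{The nonstandard minimax theorem via exponential weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Duanmu, Roy, and Schrittesser showed that the minimax value of any statistical
decision problem equals its maximin value over internal priors, and that some
internal prior attains this value. Their argument reduces to a finite parameter
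space, regularizes infinite risks, and separates two convex sets before
appealing to saturation. We replace the first three steps by the minimization
of one sum of exponentials. The proof uses no separation, duality, or finite
minimax theorem, and unbounded risks, infinite risks, and an infinite minimax
value need no separate treatment.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Suppose a statistician must choose from a convex set $\cC$ of decision
procedures, and incurs the risk $r(\theta,\delta)\in[0,\infty]$ by using
$\delta$ when the parameter is $\theta\in\Theta$. The best guarantee available
is the \emph{minimax value}
\begin{equation}\label{eq:V}
V=\inf_{\delta\in\cC}\,\sup_{\theta\in\Theta}r(\theta,\delta).
\end{equation}
Is there one prior under which every procedure in $\cC$ has Bayes risk at least
$V$? For infinite $\Theta$, countably additive priors may not even come close.
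Positive results in various settings have been obtained by passing to finitely
additive probabilities \cite{HS72,SSSK20,Cas21,KPS26}.

Duanmu, Roy, and Schrittesser \cite[Thm.~3.5]{DRS22} found that the answer is
always yes for the internal priors of nonstandard analysis:
\begin{equation}\label{eq:main}
V=\max_{\Pi\in\ns{\PM}}\,\inf_{\delta\in\cC}\,
\est\bigl(\ns{r}(\Pi,\ns{\delta})\bigr).
\end{equation}
No topology or boundedness is assumed, and $V$ may be infinite. This note gives
a short, self-contained proof of \eqref{eq:main} in the same generality.

\subsection{Exponential Weights}

By saturation, it is enough to solve a standard problem: given $v<V$ and
$\delta_1,\dots,\delta_n\in\cC$, find a prior under which each $\delta_i$ has
Bayes risk above $v$. We take this reduction from \cite{DRS22}; saturation is
used in the same way in \cite{DR21}.

In \cite{DRS22} the standard problem is solved in three steps. A compactness
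lemma, whose proof is deferred to \cite{DRS21}, replaces $\Theta$ by a finite
subset. Infinite risks are then replaced by finite ones, a step that needs some
care (see Example~\ref{ex:infinite}). Finally, the hyperplane separation
theorem supplies a vector, which is shown to be nonnegative and is normalized
to a prior. One can skip the first step by quoting the theorem of the
alternative of Fan, Glicksberg, and Hoffman \cite{FGH57}. That theorem,
however, is itself a separation result, and it concerns real-valued functions,
so infinite risks must still be truncated.

We instead obtain the prior by normalizing a finitely supported measure $\mu$
that nearly minimizes
\[
\sum_{i=1}^n \exp\Bigl(-\int_\Theta\bigl(r(\theta,\delta_i)-v\bigr)\,
\mu(\mathrm{d}\theta)\Bigr).
\]
Showing that this works takes the Bolzano--Weierstrass theorem and the
derivative of the exponential function at $0$. The parameter space and the
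risks are left as they are, and positivity of the prior is automatic.

The use of exponentials has well-known precedents. The closest is the
variational proof of Gordan's theorem in Borwein and Lewis \cite[\S2.2]{BL06},
which finds approximate critical points of the logarithm of a sum of
exponentials on Euclidean space. Rogers \cite{Rog94} similarly replaces
separation by optimization in arbitrage theory, and Freund and Schapire
\cite{FS99} prove the minimax theorem for matrix games from a regret bound for
exponential weights. The gradient argument is finite-dimensional, and the
regret bound needs bounded payoffs. The point of our variant is to take a limit
of the $n$ summands \emph{first}, and to choose one perturbation afterwards.
The perturbation multiplies each summand by a factor that does not depend on
$\mu$. We therefore need neither a limit of the measures nor any estimate
uniform in $\theta$.

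\subsection{Overview of the paper}

Section~\ref{sec:pre} fixes the setting and notation. Section~\ref{sec:main}
contains the whole proof, followed by an example with infinite risks.

\section{Preliminaries}\label{sec:pre}

A statistical decision problem consists of a nonempty parameter space $\Theta$,
a measurable action space $A$, a loss
$\ell\colon\Theta\times A\to[0,\infty)$, and probability measures
$(P_\theta)_{\theta\in\Theta}$ on a sample space $X$. A randomized decision
procedure $\delta$ assigns to each $x\in X$ a probability measure
$\delta(x,\cdot)$ on $A$, measurably enough that its \emph{risk}
\[
r(\theta,\delta)=\int_X\int_A\ell(\theta,a)\,\delta(x,\mathrm{d}a)\,
P_\theta(\mathrm{d}x)\in[0,\infty]
\]
is defined for all $\theta$. We write $\cD$ for the set of these procedures,
and call $\cC\subseteq\cD$ \emph{convex} if it is closed under finite mixtures.
Throughout, $0\cdot\infty=0$ and $e^{-\infty}=0$. For nonnegative weights
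$q_1,\dots,q_n$ with sum $1$, linearity of the integral gives
\begin{equation}\label{eq:affine}
r\Bigl(\theta,\sum_i q_i\delta_i\Bigr)=\sum_i q_i\,r(\theta,\delta_i).
\end{equation}

The space $\Theta$ carries a $\sigma$-algebra in which points are measurable,
and $\PM$ is the set of \emph{priors}, that is, of probability measures on it.
The \emph{Bayes risk} is
$r(\pi,\delta)=\int r(\theta,\delta)\,\pi(\mathrm{d}\theta)$. If a risk
function is not measurable, this may be read as an upper or a lower integral;
the proof is the same. The unit mass at $\theta$ is denoted by
$\varepsilon_\theta$.

\subsection{Notation from Nonstandard Analysis}

A star on the left denotes nonstandard extension, and the members of $\ns{\PM}$
are the \emph{internal priors}. The map
$\est\colon\ns{[0,\infty]}\to[0,\infty]$ sends a limited element to its
standard part and every other element to $\infty$. It is nondecreasing and
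fixes standard elements.

We use two properties of the extension. By \emph{transfer}, a true first-order
statement stays true when its parameters are starred. By
\emph{$\kappa$-saturation}, fewer than $\kappa$ internal sets have a common
point whenever every finite subfamily does. As in \cite{DRS22}, $\kappa$ is
taken large; $\kappa>|\cD\times\R|$ suffices.

\section{The Nonstandard Minimax Theorem}\label{sec:main}

Fix a convex set $\cC\subseteq\cD$ and define $V\in[0,\infty]$ by
\eqref{eq:V}. We begin with the easy inequality, proved as in
\cite[Thm.~3.1]{DRS22}.

\begin{lemma}\label{lem:easy}
Every internal prior $\Pi$ satisfies
$\inf_{\delta\in\cC}\est(\ns{r}(\Pi,\ns{\delta}))\le V$.
\end{lemma}

\begin{proof}
Let $\delta\in\cC$. Since $r(\pi,\delta)\le\sup_\theta r(\theta,\delta)$ for
all $\pi\in\PM$, transfer gives
$\est(\ns{r}(\Pi,\ns{\delta}))\le\sup_\theta r(\theta,\delta)$. Take the
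infimum over $\delta$.
\end{proof}

The next lemma does the work. For real-valued risks its statement is classical;
see \cite{Wal45,FGH57}.

\begin{lemma}\label{lem:key}
Let $\delta_1,\dots,\delta_n\in\cC$, where $n\ge1$, and let $v<V$ be real. Then
some finitely supported prior $\pi$ satisfies $r(\pi,\delta_i)>v$ for all $i$.
\end{lemma}

\begin{proof}
Put $g_i(\theta)=r(\theta,\delta_i)-v\in(-\infty,\infty]$. Let $\mu$ range over
the finite nonnegative measures on $\Theta$ with finite support, and set
\[
w_i(\mu)=\exp\Bigl(-\int g_i\dee\mu\Bigr)\in[0,\infty),
\qquad
m=\inf_\mu\sum_i w_i(\mu).
\]
It suffices to show that $m=0$. For then some $\mu$ has $w_i(\mu)<1$, that is,
$\int g_i\dee\mu>0$, for all $i$. This $\mu$ is nonzero, and
$\pi=\mu/\mu(\Theta)$ is as required.

Choose $\mu_k$ with $\sum_i w_i(\mu_k)\to m$. The $n$ sequences $w_i(\mu_k)$
are bounded, so after passing to a subsequence we have $w_i(\mu_k)\to p_i\ge0$,
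with $\sum_i p_i=m$.

Suppose $m>0$. Then $\delta=\sum_i(p_i/m)\delta_i$ lies in $\cC$, and since
$v<V$ there is a $\theta$ with $r(\theta,\delta)>v$. By \eqref{eq:affine}, this
says that $\sum_i p_i\,g_i(\theta)>0$. For every $x\in(-\infty,\infty]$ we have
$(1-e^{-tx})/t\to x$ as $t\downarrow0$, so we can fix $t>0$ with
$\sum_i p_i\bigl(1-e^{-tg_i(\theta)}\bigr)>0$. But then, as $k\to\infty$,
\[
\sum_i w_i(\mu_k+t\varepsilon_\theta)
=\sum_i w_i(\mu_k)\,e^{-tg_i(\theta)}
\longrightarrow\sum_i p_i\,e^{-tg_i(\theta)}
<\sum_i p_i=m,
\]
contrary to the definition of $m$.
\end{proof}

\begin{definition}
An internal prior is \emph{$S$-least favorable} with respect to $\cC$ if it
maximizes $\Pi\mapsto\inf_{\delta\in\cC}\est(\ns{r}(\Pi,\ns{\delta}))$ over
$\ns{\PM}$.
\end{definition}

Definition~3.4 of \cite{DRS22} also asks that the maximum be finite. We follow
the usage in Theorem~3.5 there, which includes the case $V=\infty$. The two
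agree when $V<\infty$.

\begin{theorem}[{\cite[Thm.~3.5]{DRS22}}]\label{thm:main}
In every statistical decision problem, and for every convex
$\cC\subseteq\cD$,
\[
\inf_{\delta\in\cC}\,\sup_{\theta\in\Theta}r(\theta,\delta)
=\sup_{\Pi\in\ns{\PM}}\,\inf_{\delta\in\cC}\,
\est\bigl(\ns{r}(\Pi,\ns{\delta})\bigr),
\]
and an $S$-least favorable prior with respect to $\cC$ exists.
\end{theorem}

\begin{proof}
If $\cC$ is empty, every internal prior attains the value $V=\infty$.
Otherwise, consider the internal sets
\[
\bigl\{\Pi\in\ns{\PM}:\ns{r}(\Pi,\ns{\delta})>v\bigr\},
\qquad \delta\in\cC,\quad v\in\R,\quad v<V.
\]
Given finitely many of them, apply Lemma~\ref{lem:key} to the procedures
involved and the largest $v$ involved. For the resulting prior $\pi$, transfer
shows that $\ns{\pi}$ lies in each of the given sets. By saturation, some
$\Pi_0$ lies in all the sets. Thus $\est(\ns{r}(\Pi_0,\ns{\delta}))\ge V$ for
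every $\delta\in\cC$. By Lemma~\ref{lem:easy}, the supremum equals $V$ and is
attained at $\Pi_0$.
\end{proof}

We end with an example showing that infinite risks are a real complication for
the approach by separation.

\begin{example}\label{ex:infinite}
Take $X=\{0\}$, $\Theta=\{1,2\}$, and $A=\{1,2\}\times\{1,2,3,\dots\}$. Let
$\ell(\theta,(j,k))$ equal $2^k$ if $\theta=j$ and $0$ otherwise. For $j=1,2$,
let $\delta_j$ select $(j,k)$ with probability $2^{-k}$, and let $\cC$ consist
of the mixtures of $\delta_1$ and $\delta_2$. These two procedures have risk
vectors $(\infty,0)$ and $(0,\infty)$, and every proper mixture has risk vector
$(\infty,\infty)$. Hence $V=\infty$.

The regularization in \cite{DRS22} replaces $\infty$ by $v+1$. For $v=2$ it
turns the risk set into $\{(3,0),(0,3),(3,3)\}$. This set is not convex. Nor
can a hyperplane separate it from the quadrant $(-\infty,2]^2$, as that proof
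requires, because its convex hull contains the interior point $(3/2,3/2)$ of
the quadrant. A further argument is needed to choose a high enough truncation
level. In Lemma~\ref{lem:key} there is no level to choose, since an infinite
Bayes risk just makes a weight vanish. Here the uniform prior $\mu$ already has
$w_1(\mu)=w_2(\mu)=0$.
\end{example}

\end{document}
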